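# Finite Abstractions for Sandboxing in Linear Gaussian Games: Sharp Exponents for the Cost of Maintaining a Probabilistic Relation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Safe-visor architecture of Zhong, Cao, Zamani and Caccamo sandboxes a controller by maintaining an $(\epsilon,\delta)$-approximate probabilistic relation between a stochastic game and a finite abstraction. We determine the cost of this requirement for stabilizable, observable linear games with nondegenerate Gaussian noise. The input set is fixed and has nonempty interior, $\epsilon\to0$, $\delta\le\epsilon$, and the horizon lies between $1/\epsilon$ and a fixed power of $1/\epsilon$. The abstraction must be able to avoid its sink state, and its adversarial input must be a function of the true one.

Up to logarithmic factors, the least number of successors per abstract transition is $\epsilon^{-d}$ for an explicit $d$. Requiring a relation, instead of only a coupling of the two runs, raises $d$ by exactly $1/(2m)$. Here $m$ is the size of the smallest Jordan block of a control-to-output zero on the unit circle; without such a zero, $d$ is unchanged. If the noise must also be quantized independently of the plant's state, as in the standard construction, the total increase is $1/2$ per block. For the quadrotor of that paper, with both axes abstracted jointly, the least number of states has exponent $4$ under the standard type of relation, $7/2$ under general relations, and $3$ under couplings.

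## 1. Introduction

**Motivations.** The Safe-visor architecture [1] runs a finite abstraction alongside the plant. An input from the unverified controller is rejected at once if it would break a relation between their states. This relation has to survive one more step from *every* related pair, including pairs on its boundary that a run may almost never visit. The abstraction dominates the storage cost, and the supervisor sums over rows of its transition matrix at run time. In [1] it is a uniform grid, with order $\epsilon^{-n}$ states for precision $\epsilon$ in dimension $n$. We ask how far this can be reduced, and how much of the cost is caused by the relation itself.

**Related Works.** Approximate probabilistic relations were introduced in [3] and developed for games in [2]. They refine inputs through interface functions [4]. Stochastic simulation functions [5, 6] instead bound the probability of a large output error over the whole horizon. These works give sufficient conditions on an abstraction. Grid shapes for deterministic systems are optimized in [7].

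The closest lower bounds we know are the rate-distortion bounds of [8]. They concern autonomous deterministic systems, where no interface can cancel errors. Asymptotic optimality of uncertain-MDP abstractions is studied in [9]. Limits on the permissiveness of probabilistic shields, a different question from size, appear in [10].

Several of our tools have classical origins:

- Zeros limit the accuracy of regulation [11], and modes on the stability boundary can be damped by low-gain feedback [12].
- Mean-preserving discretization [13] and random grids [14] are familiar in stochastic control.
- Our transport lemma adapts the bisection method for random matchings [15, 16] to thin boxes of all orientations.
- Our lower bound for relations is inspired by cap estimates for convex bodies [17].

**Contributions.** Under the assumptions summarized in the abstract and detailed in Section 2, we prove lower and upper bounds that match up to logarithmic factors for three classes of abstractions. These are oblivious relations, which include the construction in [1], general relations, and history-dependent couplings. The lower bounds assume no grid structure and no linearity of the interface. The constructions pass the relation check of the supervisor for every input at a fixed distance inside the input set.

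The quadrotor model of [1] has a zero at $-1$ on each axis, which separates the classes. On one axis, the grid of [1] has the best exponent that any relation can achieve, but a coupling does better. On two axes, a joint relation beats the product of two optimal one-axis relations by a polynomial factor.

## 2. Problem Formulation

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the unit ball, and $M_i$ for row $i$ of a matrix $M$. A matrix is *stable* if its eigenvalues have modulus less than one. Put $\Lambda=\log(1/\epsilon)$.

All statements concern sufficiently small $\epsilon$. The notation $O(\cdot)$ hides a constant, and $f\lesssim g$ means $f\le\Lambda^c g$ for a constant $c$. Constants and the threshold on $\epsilon$ depend only on the game and on the parameters $\rho$ and $a$ below. All strategies and kernels are Borel measurable.

### 2.2. Linear Stochastic Games

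We consider the game

$$
\mathfrak D:\quad x(k+1)=Ax(k)+Bu(k)+Dw(k)+R\varsigma(k),\qquad y(k)=Cx(k),
$$

with $x(0)=x_0\in\mathbb R^n$ and independent standard Gaussian vectors $\varsigma(k)$. Player I chooses $u(k)$ in a compact set $U$. Player II then chooses $w(k)$ in a nonempty compact set $W$. Both observe the past. We denote the transition kernel by $T$.

**Assumption 2.1.** The pair $(A,B)$ is stabilizable, $(A,C)$ is observable, $R$ is invertible, and $U$ has nonempty interior.

Let $U_s=\{u:u+s\mathbb B\subseteq U\}$, and fix $\rho>0$ with $U_{2\rho}\ne\emptyset$.

Let $\mathcal V$ be the largest subspace of $\ker C$ with $A\mathcal V\subseteq\mathcal V+\operatorname{im}B$. We use two standard facts of geometric control; see [18].

First, the row vectors vanishing on $\mathcal V$ form the last term of the recursion

$$
\mathcal L_0=\operatorname{row}C,\qquad \mathcal L_{i+1}=\operatorname{row}C+\{\ell A:\ell\in\mathcal L_i,\ \ell B=0\},\qquad i<n. \tag{2.1}
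$$

Second, Morse's canonical form provides real matrices $F,G,Z,A_z$ such that, with $A_F=A+BF$,

$$
A_F\mathcal V\subseteq\mathcal V,\qquad ZB=0,\qquad ZA=A_zZ+GC. \tag{2.2}
$$

Moreover, $Z|_{\mathcal V}$ is surjective and $A_F$ is stable on $\mathcal V\cap\ker Z$. The eigenvalues of $A_z$ are the invariant zeros of $(A,B,C)$.

Let $\mathcal V_s$ and $\mathcal V_c$ be the spectral subspaces of $A_F|_{\mathcal V}$ for $|\lambda|<1$ and $|\lambda|=1$. Denote their dimensions by $n_s$ and $n_c$, and put $n_f=n-n_s-n_c\ge1$. By (2.2), the complex Jordan blocks of $A_F|_{\mathcal V_c}$ are those of $A_z$ on the unit circle. Let $J$ be their number and $m_*$ their smallest size, with $m_*=\infty$ if $J=0$. Define

$$
d_{\rm cpl}=n_f+\frac{n_c}2,\qquad d_{\rm rel}=d_{\rm cpl}+\frac1{2m_*},\qquad d_{\rm obl}=d_{\rm cpl}+\frac J2. \tag{2.3}
$$

### 2.3. Finite Abstractions and Problem Formulation

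**Definition 2.2.** A *finite abstraction* $\widehat{\mathfrak D}$ is a game with finite sets $\hat X,\hat U,\hat W$, initial state $\hat x_0$, kernel $\hat T$ and output map $\hat h$. It comes with an absorbing sink $\phi\in\hat X$ and a map $\Pi_w:W\to\hat W$.

Its *branching number* $N\le|\hat X|$ is the largest support size of a distribution $\hat T(\cdot\mid\hat x,\hat u,\hat w)$. It is *viable* for the horizon $H$ if Player I can ensure $\mathbb P\{\hat x(H)=\phi\}\le1/4$ against every strategy of Player II.

The sink and the map $\Pi_w$ are as in [2, Section 4.1 and (3.1)]. The sink carries no information about the output, so we count it as a safety violation. Viability is then necessary for certifying a violation probability of at most $1/4$.

**Remark 2.3.** We always take $\hat w=\Pi_w(w)$. This covers the construction in [1], but is narrower than its general definition, which permits $\hat w$ to depend on $x$. Our lower bounds do not cover abstractions that let Player II resolve the state discretization error, such as interval MDPs.

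**Problem 2.4.** Find the least branching number, and the least number of states, of a viable abstraction that tracks the output of $\mathfrak D$ with precision $\epsilon$, in each of the senses defined next.

## 3. Size of Finite Abstractions

### 3.1. Approximate Probabilistic Relations and Couplings

**Definition 3.1** (cf. [1, Definition 3.2]). An *$(\epsilon,\delta)$-relation* is a Borel set $\mathscr R\subseteq\mathbb R^n\times\hat X$ that contains $(x_0,\hat x_0)$ and $\mathbb R^n\times\{\phi\}$, and satisfies the following for every $(x,\hat x)\in\mathscr R$ with $\hat x\ne\phi$:

- (Cond. 1) $\|Cx-\hat h(\hat x)\|\le\epsilon$.
- (Cond. 2) For each $\hat u$ there is $u\in U$ such that, for each $w$, some coupling of $T(\cdot\mid x,u,w)$ and $\hat T(\cdot\mid\hat x,\hat u,\Pi_w(w))$ gives $\mathscr R$ mass at least $1-\delta$.

The coupling in Cond. 2 is called a *lifting*. The relation is *oblivious* if, under its liftings, the joint law of the noise $\varsigma$ and the successor $\hat x'$ depends only on $(\hat x,\hat u,\Pi_w(w))$.

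The relation used in [1] is oblivious, because $\hat x'$ is obtained by quantizing $A\hat x+B\hat u+D\hat w+R\varsigma$.

**Definition 3.2.** Consider a rule that selects $u(k)\in U$ from $\hat u(k)$ and the history of both games. After seeing $w(k)$, it selects a coupling of the two transition distributions, from which the next states are drawn. The rule is an *$(\epsilon,\Delta)$-coupling* if

$$
\mathbb P\{\exists k\le H:\ \hat x(k)\ne\phi,\ \|Cx(k)-\hat h(\hat x(k))\|>\epsilon\}\le\Delta \tag{3.1}
$$

for all history-dependent choices of $\hat u$ and $w$.

An $(\epsilon,\delta)$-relation gives an $(\epsilon,H\delta)$-coupling.

**Remark 3.3.** A coupling suffices for a safety advisor. Compute the cost-to-go of [1, Definition 3.5] with $\delta=0$, and let $\mathbf v$ be its initial value. Follow the minimizing abstract policy, and set the cost-to-go to zero from the first mismatch in (3.1) onward. The resulting process is a supermartingale, because the recursion maximizes over all labels within distance $\epsilon$. The violation probability is therefore at most $\mathbf v+\Delta$.

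### 3.2. Lower Bounds and Matching Constructions

**Theorem 3.4.** *Let Assumption 2.1 hold, let $H\ge1/\epsilon$, and let $\widehat{\mathfrak D}$ be a viable abstraction as in Definition 2.2.*

1. *If it admits an $(\epsilon,1/4)$-coupling, then $N\gtrsim\epsilon^{-d_{\rm cpl}}$.*
2. *If it admits an $(\epsilon,\delta)$-relation with $\delta\le\epsilon$, then $N\gtrsim\epsilon^{-d_{\rm rel}}$.*
3. *If that relation is oblivious, then $N\gtrsim\epsilon^{-d_{\rm obl}}$.*

The condition $\delta\le\epsilon$ is automatic whenever the method of [1] certifies a risk of at most $1/4$ over such a horizon, since its bound is at least $1-(1-\delta)^H$.

**Theorem 3.5.** *Let Assumption 2.1 hold. Fix $a\ge1$, and let $H\le\epsilon^{-a}$ and $r\ge\max\{1,\|x_0\|\}$. There are abstractions admitting, respectively, an $(\epsilon,\epsilon^a)$-coupling, an $(\epsilon,0)$-relation, and an oblivious $(\epsilon,0)$-relation. With $d$ the corresponding exponent in (2.3), each has the following properties.*

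- *(a) $N\lesssim\epsilon^{-d}$ and $|\hat X|\lesssim r^n\epsilon^{-d}$, uniformly in $r$.*
- *(b) $\hat U\subseteq U_\rho$, and each $\hat u$ is refined to an input within distance $\rho$. Also $\hat W\subseteq W$, and $\Pi_w$ is the identity on $\hat W$.*
- *(c) At any step, an outside controller may instead prescribe $u\in U_{2\rho}$. One can then choose $\hat u$, before seeing $w$, so that Cond. 2, or respectively (3.1), still holds.*
- *(d) However inputs are chosen under (b) and (c), the probability of entering $\phi$ at a time $k\le H$ with $\|x(k)\|\le r$ is at most $\epsilon^a$.*

The proofs are given in Appendices A and B. By (c), the relation check, which is Step 1 of the supervisor in [1], never has to reject an input in $U_{2\rho}$ outside the sink.

**Corollary 3.6.** *Let Assumption 2.1 hold and $1/\epsilon\le H\le\epsilon^{-a}$. In each class of Theorem 3.4, the least branching number of a viable abstraction is $\epsilon^{-d}$ up to powers of $\Lambda$. The same holds for the least number of states if, for some $r\lesssim1$, Player I can keep $\|x(k)\|\le r$ on $[0,H]$ with probability at least $4/5$ against every adversary, using inputs in $U_{2\rho}$.*

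*Proof.* Take a radius $r$ for which Player I has such a strategy. Since inputs are bounded, some finite $r$, depending on $H$, always works. In the abstract game, Player I simulates the plant under this strategy with $w=\hat w$. It chooses $\hat u$ by (c) and samples each plant transition conditionally on the abstract one. By (d), the sink is reached with probability at most $1/5+\epsilon^a\le1/4$. Now apply (a) and Theorem 3.4. ∎

Here is the intuition when all blocks have size one. Along $\mathcal V$, the interface can hide a state error of constant size from the output. Along $\mathcal V_c$, it can remove only order $\epsilon$ of that error per step.

- An oblivious relation must withstand the worst rounding error in every direction of $\mathcal V_c$. This requires mesh $\epsilon$.
- A coupling lets unbiased errors cancel over time, so mesh $\sqrt\epsilon$ suffices.
- A general relation needs accuracy $\epsilon$ normal to its boundary, but only $\sqrt\epsilon$ tangentially. The difficulty is that a single kernel $\hat T$ must serve every normal direction.

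**Remark 3.7.** We do not use the risk test, Step 2, of [1]. Its guarantee [1, Theorem 3.8] fails as stated. Take a finite game as its own abstraction, with an initial state that the advisor can hold forever. Let a second input move with probability $\eta$ to a safe state whose successor is surely unsafe, and otherwise stay put. In the notation of [1], the initial state always has $\mathcal C_1=1$ and $\mathcal C_2\ge1-\eta$. This input is therefore always accepted there, and the violation probability is $1-(1-\eta)^{H-1}$. Our abstractions must be paired with a sound risk test.

## 4. Case Studies

**The quadrotor.** Each axis of the model in [1] has

$$
A=\begin{bmatrix}1&\Delta t\\0&1\end{bmatrix},\qquad B=-D=\begin{bmatrix}\Delta t^2/2\\ \Delta t\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix},
$$

with $R$ invertible, $U=[-2.5,2.5]$ and $W=[-0.6,0.6]$. Here $\mathcal V=\ker C$. The row $Z=[-2/\Delta t,\ 1]$ satisfies $ZB=0$ and $ZA=-Z-(4/\Delta t)C$. Each axis thus contributes one block of size one at $-1$, which gives the following exponents.

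| Model | Oblivious relation | Relation | Coupling |
|---|---|---|---|
| One axis | $2$ | $2$ | $3/2$ |
| Two axes jointly | $4$ | $7/2$ | $3$ |
| $j$ axes jointly | $2j$ | $(3j+1)/2$ | $3j/2$ |

The specifications in [1] treat the axes separately. The joint rows are relevant to specifications that involve several axes, such as a bound on the Euclidean tracking distance.

These exponents also give the least number of states. To verify the condition of Corollary 3.6, take $\rho=0.1$ and $\tau=\Lambda^2$, and apply on each axis

$$
u(k)=2w(k-1)-w(k-2)+F_\tau\tilde x(k),\qquad \tilde x(k+1)=(A+BF_\tau)\tilde x(k)+R\varsigma(k).
$$

Here $w(-1)=w(-2)=0$, $\tilde x(0)=x_0$, and $F_\tau$ places the eigenvalues at $1-1/\tau$ and $1-2/\tau$. Past noise can be recovered from the history.

The adversary enters through a second difference, so $x-\tilde x$ is bounded. Direct computation gives $F_\tau=[O(\tau^{-2}),O(\tau^{-1})]$. In the coordinates $(\tilde x_1/\tau,\tilde x_2)$, the closed-loop matrix is $I+M/\tau$, where $M$ is bounded and has eigenvalues $-1,-2$. These coordinates are therefore Gaussian with mean $O(1)$ and variance $O(\tau)$.

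With probability tending to one, they remain $O(\sqrt{\tau\Lambda})$ on $[0,H]$. On that event, $|u|\le1.8+O(\Lambda^{-1/2})\le2.3$ and $\|x\|\le\Lambda^4$. Clipping $u$ to $U_{2\rho}$ does not affect this event.

**Chains of integrators.** Sampling $n$ integrators with a zero-order hold produces $n-1$ simple negative zeros, whose set is invariant under $z\mapsto1/z$ [19]. Hence $d_{\rm cpl}=(n+1)/2$ and $d_{\rm rel}=d_{\rm obl}=\lceil(n+1)/2\rceil$. A uniform grid has exponent $n$.

## 5. Conclusions

For the games and abstractions of Section 2, we determined the exponent of the least branching number under three notions of similarity. Maintaining a relation has a polynomial cost over coupling exactly when the control-to-output channel has a zero on the unit circle, as it does for the quadrotor of [1]. The results are asymptotic and keep the input margin $\rho$ fixed. We have not optimized logarithmic factors or the sizes of $\hat U$ and $\hat W$, and we claim no numerical saving at the particular precision used in [1].

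## Appendix A. Proof of Theorem 3.4

In both appendices we change coordinates so that $R=I$. This changes $r$ by at most a constant factor.

### A.1. Coordinates Adapted to the Zeros

**Lemma A.1.** *There are matrices $L^f\in\mathbb R^{n_f\times n}$ and $L\in\mathbb R^{n_c\times n}$ of norm $O(1/\epsilon)$, with $LB=0$, numbers $\tau_1\ge\dots\ge\tau_{n_c}$, and an orthogonal matrix $P$ commuting with $\operatorname{diag}(\tau_i)$, such that:*

- *(a) Each $\tau_i$ equals $\epsilon^{-1/m}$ for a block size $m$. Moreover $\prod_i\tau_i=\epsilon^{-J}$, and $\tau_1=\epsilon^{-1/m_*}$ if $J\ge1$.*
- *(b) The density of $(L^f\varsigma,L\varsigma)$ is $O(\epsilon^{d_{\rm obl}})$.*
- *(c) Suppose a seminorm $p$ on row vectors satisfies*

$$
p(\ell)\lesssim\|\ell\|,\qquad p(C_i)\lesssim\epsilon,\qquad p(\ell A)-p(\ell)\lesssim\epsilon\|\ell\|\ \text{ whenever }\ell B=0. \tag{A.1}
$$

*Then $p(L^f_i)\lesssim1$, $p(L_i)\lesssim\tau_i$, and $p((LA-PL)_i)\lesssim1$.*

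*Proof.* Extend $p$ to complex rows by $\frac14\int_0^{2\pi}p(\operatorname{Re}(e^{\mathrm i\theta}\ell))\,d\theta$. This is a complex seminorm that agrees with $p$ on real rows and satisfies (A.1). It is invariant under conjugation, so it dominates the seminorms of real and imaginary parts.

Induction along (2.1) gives $p(\ell)\lesssim\epsilon\|\ell\|$ for rows vanishing on $\mathcal V$. By (2.2), every row $\alpha$ satisfies

$$
p(\alpha A_zZ)-p(\alpha Z)\lesssim\epsilon\|\alpha\|. \tag{A.2}
$$

Let $\alpha$ lie in the left spectral subspace of $A_z$ for $|\lambda|>1$. Apply (A.2) to its successive preimages in that subspace, which decay geometrically, and sum. This gives $p(\alpha Z)\lesssim\epsilon\|\alpha\|$. Take fixed real bases of these two families of rows and divide them by $\epsilon$ to obtain $L^f$.

Now consider a block of size $m$ with $|\lambda|=1$, and put $\tau=\epsilon^{-1/m}$. Choose a left Jordan chain with $\alpha_jA_z=\lambda(\alpha_j+\alpha_{j-1})$ and $\alpha_0=0$. The function

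$$
\Phi(t)=\lambda^{-t}\alpha_mA_z^tZ=\sum_{i<m}\binom ti\alpha_{m-i}Z
$$

is a polynomial of degree less than $m$. Iterating (A.2) gives $p(\Phi(t))\lesssim1+\epsilon t^m$ for integers $t\ge0$.

Interpolate at $0,\lceil\tau\rceil,\dots,(m-1)\lceil\tau\rceil$. The coefficient of $t^i$ then has seminorm $\lesssim\tau^{-i}$. The row $\alpha_{m-i}Z$ is the $i$th forward difference of $\Phi$ at zero, hence a fixed combination of coefficients of degree at least $i$. Thus $p(\alpha_jZ)\lesssim\tau^{j-m}=\epsilon\tau^j$.

Set $\ell_j=\alpha_jZ/(\epsilon\tau^{j-1})$. Then $p(\ell_j)\lesssim\tau$, and

$$
\ell_jA-\lambda\ell_j=\frac{\lambda\ell_{j-1}}{\tau}+\frac{\alpha_jGC}{\epsilon\tau^{j-1}}
$$

has seminorm $\lesssim1$. As rows of $L$, use the $\ell_j$ of real chains for real $\lambda$, and their real and imaginary parts for one block of each conjugate pair. Assign the value $\tau$ to these rows. Multiplication by $\lambda$ defines $P$. This proves (a) and (c).

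Before scaling, the rows of $L^f$ and $L$ are fixed. They are linearly independent because $Z|_{\mathcal V}$ is surjective. Each block contributes the scale factor $\prod_{j=1}^m\epsilon\tau^{j-1}=\epsilon^{(m+1)/2}$. The density is therefore $O(\epsilon^{n_f+(n_c+J)/2})$, which is (b). ∎

From now on Player II always plays a fixed $w_0\in W$. The abstraction becomes a finite MDP. By viability and backward induction, some deterministic Markov policy gives $\mathbb P\{\hat x(H)=\phi\}\le1/4$. Fix this policy, so that $\hat x(k)$ is a Markov chain.

Let $K=\lfloor1/(4\epsilon)\rfloor$, so $K+n\le H$. In each proof below we define a stopping time $\sigma\le K$ with $\mathbb P\{\sigma=K\}\ge1/4$, and write

$$
\langle f_k\rangle=\frac1K\,\mathbb E\sum_{k<\sigma}f_k .
$$

This is integration against a measure of total mass between $1/4$ and $1$. The word *mass* below refers to this measure.

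### A.2. Couplings

Attach two copies of the plant to one abstract run. At each step, first draw $\hat x(k+1)$. Then draw the two plant successors independently from their couplings, conditioned on $\hat x(k+1)$. Each copy, together with the abstraction, has its original law.

Put $e=x^1-x^2$, $v=u^1-u^2$ and $\xi=\varsigma^1-\varsigma^2$. Then

$$
e(k+1)=Ae(k)+Bv(k)+\xi(k),\qquad e(0)=0,\qquad \|v(k)\|\le\operatorname{diam}U .
$$

Let $\mathcal F_k$ be the joint history, including the inputs at time $k$. Both noises are standard Gaussian given $\mathcal F_k$, so $\mathbb E[\xi(k)\mid\mathcal F_k]=0$. For every Borel set $E$,

$$
\mathbb P\{\xi(k)\in E\mid\mathcal F_k\}\le N\sup_s\mathbb P\{\varsigma\in s+E\}. \tag{A.3}
$$

Indeed, let successor $i$ have probability $\pi_i$, and let $\mu_i^1,\mu_i^2$ be the conditional noise laws. The left side equals $\sum_i\int\pi_i\mu_i^1(s+E)\,\mu_i^2(ds)$, and each $\pi_i\mu_i^1$ is dominated by the Gaussian law.

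Let $\sigma$ be the first $k$ with $k=K$ or $\|Ce(k)\|>2\epsilon$. Viability and (3.1) for both copies give $\mathbb P\{\sigma=K\}\ge1/4$.

Choose $G_0$ with $A+G_0C$ stable, and write $Ae=(A+G_0C)e-G_0Ce$. This gives

$$
\mathbb E\max_{k\le\sigma}\|e(k)\|=O\Big(1+\mathbb E\max_{k<K}\|\xi(k)\|\Big)\lesssim1 .
$$

By telescoping, every Lipschitz function $f$ therefore satisfies

$$
\langle f(e(k+1))\rangle-\langle f(e(k))\rangle\lesssim\epsilon\operatorname{Lip}(f). \tag{A.4}
$$

The seminorm $p(\ell)=\langle|\ell e(k)|\rangle$ satisfies (A.1). For the third condition, use $\ell Ae(k)=\mathbb E[\ell e(k+1)\mid\mathcal F_k]$ when $\ell B=0$, followed by Jensen's inequality and (A.4).

Since $\xi(k)=e(k+1)-\mathbb E[e(k+1)\mid\mathcal F_k]$, Lemma A.1 and (A.4) yield

$$
\langle|L^f_i\xi(k)|\rangle\le2\langle|L_i^fe(k+1)|\rangle\lesssim1 .
$$

Next let $I$ collect the rows of $L$ with a given value $\tau_i=\tau$, and let $P_I$ be the corresponding diagonal block of $P$. With $z=L_Ie/\tau$ and $\zeta=L_I\xi/\tau$, Lemma A.1 gives

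$$
z(k+1)=P_Iz(k)+\zeta(k)+b(k),\qquad \langle\|z\|\rangle\lesssim1,\qquad \langle\|b\|\rangle\lesssim1/\tau .
$$

The function $f(z)=\sqrt{1+\|z\|^2}$ is 1-Lipschitz and invariant under $P_I$. Its Hessian is at least $(1+\|z\|^2)^{-3/2}$ times the identity. Hence

$$
\beta_k:=f(P_Iz+\zeta)-f(P_Iz)-\nabla f(P_Iz)\cdot\zeta\ \ge\ \frac{\min\{\|\zeta\|^2,1\}}{2(2+\|z\|)^3}.
$$

The gradient term has conditional mean zero. So (A.4) and the bound on $b$ give $\langle\beta_k\rangle\lesssim1/\tau$.

Apply Markov's inequality to $|L_i^f\xi|$, $\|z\|$ and $\tau\beta_k$, and recall that $\tau$ exceeds every fixed power of $\Lambda$. For some $t\lesssim1$, the inequalities $|L_i^f\xi|\le t$ and $|L_i\xi|\le t\sqrt{\tau_i}$ hold simultaneously on mass at least $1/8$. By (A.3) and Lemma A.1(b),

$$
\tfrac18\lesssim N\epsilon^{d_{\rm obl}}\prod_i\sqrt{\tau_i}=N\epsilon^{d_{\rm cpl}} .
$$

This proves part 1.

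### A.3. Relations

The preceding proof uses the coupling only up to time $K$, and $K\delta\le1/4$. It therefore proves parts 2 and 3 when $J=0$. Assume $J\ge1$.

**Step 1: bounded fibers.** Put $S(\hat x)=\{x:(x,\hat x)\in\mathscr R\}$ and $S_k=S(\hat x(k))$. Call $(k,\hat x)$ *regular* if $S(\hat x)\ne\emptyset$ and the chain started there reaches $\phi$ within $n$ steps with probability at most $1/2$.

Regular fibers have diameter $O(1)$. To see this, start two plants at any two points of the fiber and attach both to the chain. With probability at least $1/2-2n\delta\ge1/3$, their outputs stay within $2\epsilon$ for $n$ steps. With probability at least $3/4$, all their noises in these steps are bounded by a suitable constant. The two events intersect, so observability bounds the initial distance.

Let $\sigma$ be the first $k$ with $k=K$ or $(k,\hat x(k))$ not regular. Before time $K$, an empty fiber is met with probability at most $K\delta\le1/4$. By viability and the Markov property, the other regularity condition fails with probability at most $1/2$. Thus $\mathbb P\{\sigma=K\}\ge1/4$.

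**Step 2: extreme points have nearly extreme successors.** Define

$$
\operatorname{wd}(\ell,S)=\sup_{x\in S}\ell x-\inf_{x\in S}\ell x,\qquad p(\ell)=\langle\operatorname{wd}(\ell,S_k)\rangle .
$$

The first two conditions of (A.1) follow from Step 1 and Cond. 1.

Let $\ell B=0$ and $k<\sigma$. From a fixed countable dense subset of $S_k$, take the first pair $x_+,x_-$ with

$$
\ell A(x_+-x_-)\ge\operatorname{wd}(\ell A,S_k)-\epsilon\|\ell\| .
$$

Cond. 2 applies to these points whether or not an actual run would visit them. Draw their successors $x'_\pm$ from the liftings, conditioned on $\hat x(k+1)$.

Let $E_k$ be the event that $k+1<\sigma$ and both successors lie in $S_{k+1}$. Its complement has mass at most $1/K+2\delta=O(\epsilon)$. Moreover, $\|x'_+-x'_-\|$ is at most a constant plus the norms of two standard Gaussian vectors. Truncating those norms at $\Lambda$ gives $\langle\|x'_+-x'_-\|\mathbf 1_{E_k^c}\rangle\lesssim\epsilon$.

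On $E_k$, set

$$
\operatorname{gap}_k(\ell)=\sup_{x\in S_{k+1}}\ell x-\ell x'_+\ \ge0 ,
$$

and set it to zero elsewhere. On $E_k$ we have $\ell(x'_+-x'_-)\le\operatorname{wd}(\ell,S_{k+1})-\operatorname{gap}_k(\ell)$. Given the chain up to time $k$, the mean of $\ell(x'_+-x'_-)$ is $\ell A(x_+-x_-)$. Averaging yields

$$
p(\ell A)+\langle\operatorname{gap}_k(\ell)\rangle-p(\ell)\lesssim\epsilon\|\ell\| . \tag{A.5}
$$

In particular, $p$ satisfies (A.1).

Take $\ell=gL$, where $g\in\mathbb R^{n_c}$ is a standard Gaussian row independent of the chain. Include $g$ in the averages from now on. Lemma A.1 gives $p(gPL)-p(gLA)\lesssim\|g\|$. Since $gP$ has the same law as $g$, (A.5) implies

$$
\langle\operatorname{gap}_k(gL)\rangle\lesssim1 . \tag{A.6}
$$

**Step 3: a random cap has small volume.** On $\{k+1<\sigma\}$, let $\psi(g)=\sup_{x\in S_{k+1}}gLx$ and $s_i=\tau_i^{-1/2}$. With $\mathbf e_i$ the coordinate rows, define

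$$
\beta_{k,i}=\psi(g+s_i\mathbf e_i)+\psi(g-s_i\mathbf e_i)-2\psi(g)\ \ge0 ,
$$

and put $\beta_{k,i}=0$ elsewhere.

As a function of $g_i$, $\psi$ is convex, and its slopes lie in an interval of length $\operatorname{wd}(L_i,S_{k+1})$. The integral of $\beta_{k,i}$ over $g_i\in\mathbb R$ is thus at most $s_i^2\operatorname{wd}(L_i,S_{k+1})$. The Gaussian density is at most one, so $\langle\beta_{k,i}\rangle\le p(L_i)/\tau_i\lesssim1$.

By Markov's inequality, for some $t\lesssim1$ the following hold together on mass at least $1/8$:

- $E_k$ occurs and $|g_1|\ge1/t$;
- $\operatorname{gap}_k(gL)$, all $\beta_{k,i}$, and all $\operatorname{wd}(L_i^f,S_{k+1})$ are at most $t$.

Then $x'_+$ belongs to the cap $\{x\in S_{k+1}:gLx\ge\psi(g)-t\}$. For $x,\tilde x$ in this cap,

$$
\psi(g+s_i\mathbf e_i)\ge\psi(g)-t+s_iL_ix,\qquad \psi(g-s_i\mathbf e_i)\ge\psi(g)-t-s_iL_i\tilde x .
$$

Adding gives $L_i(x-\tilde x)\le3t\sqrt{\tau_i}$. The quantities $L_i^fx$ and $gLx$ vary by at most $t$ on the cap. Use $gLx$ as a coordinate in place of $L_1x$. It follows that $(L^f,L)$ maps the cap into a parallelepiped of volume $\lesssim\prod_{i\ge2}\sqrt{\tau_i}$.

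Given $g$ and the chain up to time $k$, the vector $x'_+$ is Gaussian with identity covariance. The parallelepiped is determined by $\hat x(k+1)$, which has at most $N$ values. A union bound and Lemma A.1(b) give

$$
\tfrac18\lesssim N\epsilon^{d_{\rm obl}}\prod_{i\ge2}\sqrt{\tau_i}=N\epsilon^{d_{\rm rel}} .
$$

This proves part 2.

**Step 4: oblivious relations.** Apply Step 2 to independent Gaussian rows $g^1,\dots,g^{n_c}$. By obliviousness, all the successors can be generated from one noise vector $\varsigma$.

For some $t\lesssim1$, on mass at least $1/8$, all the events $E_k$ occur, all gaps and all $\operatorname{wd}(L_i^f,S_{k+1})$ are at most $t$, and $|\det[g^1;\dots;g^{n_c}]|\ge1/t$. Each $L_i^f\varsigma$ and each $g^jL\varsigma$ then lies in an interval of length $t$ determined by $k$, the rows $g^j$, $\hat x(k)$ and $\hat x(k+1)$. So $(L^f\varsigma,L\varsigma)$ lies in one of at most $N$ sets of volume $\lesssim1$. Hence $1/8\lesssim N\epsilon^{d_{\rm obl}}$, which proves part 3. ∎

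## Appendix B. Proof of Theorem 3.5

### B.1. The Interface and the Admissible Rounding Errors

Consider a block of $A_F|_{\mathcal V_c}$ with eigenvalue $\lambda$ and size $m$. Put $\tau=\epsilon^{-1/m}$, and choose a chain with $A_Ff_j=\lambda(f_j+f_{j+1})$ and $f_{m+1}=0$. For $i=1,\dots,m$, the vector $\tilde f_i=\sum_j(-i/\tau)^{m-j}f_j$ satisfies

$$
A_F\tilde f_i=\lambda(1-i/\tau)\tilde f_i-\lambda(-i)^m\epsilon f_1 .
$$

The change of basis is a Vandermonde matrix whose determinant has order $\epsilon^{(m-1)/2}$.

Taking real and imaginary parts for conjugate blocks gives a map $\Gamma:\mathbb R^{n_c}\to\mathcal V_c$ of norm $O(1)$, with determinant of order $\epsilon^{(n_c-J)/2}$. It also gives a block-diagonal matrix $M$, with blocks $M_b$ of dimension one or two and associated scales $\tau_b$, such that

$$
\|A_F\Gamma-\Gamma M\|=O(\epsilon),\qquad \|M_b\|\le1-1/\tau_b .
$$

Counted with dimension, the $\tau_b$ are the numbers $\tau_i$ of Lemma A.1. If $J=0$, all objects indexed by $b$ are absent.

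For $\omega=(\omega_b)\in\mathbb R^{n_c}$, put $s_b=\|\omega_b\|^2$ and define

$$
\Psi(\omega)=\sum_be^{s_b},\qquad \Omega=\{\Psi\le\epsilon^{-2a-2}\},\qquad \kappa_\omega(\theta)=2\sum_be^{s_b}(M_b\omega_b)\cdot\theta_b .
$$

On $\Omega$ we have $s_b=O(\Lambda)$. Define three symmetric convex sets:

$$
\begin{aligned}
\Theta&=\{\theta:\|\theta_b\|\le\tfrac18\tau_b^{-1/2}\text{ for all }b\},\\
\Theta_\omega&=\Big\{\theta\in\Theta:|\kappa_\omega(\theta)|\le\tfrac12\sum_be^{s_b}/\tau_b\Big\},\\
\Theta_\circ&=\{\theta:\|\theta_b\|\le1/(\Lambda\tau_b)\text{ for all }b\}.
\end{aligned}
$$

For every $\omega\in\Omega$, we have $\Theta_\circ\subseteq\Theta_\omega$.

**Lemma B.1.** *For $\omega\in\Omega$ and $\theta\in\Theta$,*

$$
\Psi(M\omega+\theta)\le\Psi(\omega)+\kappa_\omega(\theta)-\sum_be^{s_b}/\tau_b+11n. \tag{B.1}
$$

*Moreover, $M\omega+\Theta_\omega\subseteq\Omega$ and $\operatorname{vol}\Theta_\omega\gtrsim\epsilon^{J/2+1/(2m_*)}$.*

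*Proof.* Fix a block and drop its index. Its squared norm increases by at most

$$
X=-s/\tau+2(M\omega)\cdot\theta+1/(64\tau).
$$

For small $\epsilon$, we have $|X|\le1$ and $X^2\le(s+1)/(2\tau)$. Therefore

$$
e^X\le1+X+X^2\le1+2(M\omega)\cdot\theta+(1-s/2)/\tau .
$$

Multiply by $e^s$, use $e^s(2-s/2)\le11$, and sum over blocks to get (B.1).

For $\theta\in\Theta_\omega$, the right side of (B.1) is at most $(1-\epsilon/2)\Psi(\omega)+11n$, because $\tau_b\le1/\epsilon$. This is at most $\epsilon^{-2a-2}$.

Finally, $\operatorname{vol}\Theta$ has order $\epsilon^{J/2}$, and on $\Theta$ we have $|\kappa_\omega|\lesssim\epsilon^{-1/(2m_*)}\sum_be^{s_b}/\tau_b$. By Brunn's concavity theorem, a central slab of relative width $\vartheta\le1$ contains at least a fraction $\vartheta$ of a symmetric convex body. This gives the volume bound. ∎

Put $\gamma=1/\Lambda$ and fix a complement $\mathcal W$ of $\mathcal V_s\oplus\mathcal V_c$. For $\Theta'\subseteq\Theta$, let

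$$
\mathcal Q(\Theta')=\gamma\big(\epsilon(\mathbb B\cap\mathcal W)+(\mathbb B\cap\mathcal V_s)+\Gamma\Theta'\big).
$$

Its volume is $\gtrsim\epsilon^{n_f+(n_c-J)/2}\operatorname{vol}\Theta'$. Consequently

$$
\operatorname{vol}\mathcal Q(\Theta)\gtrsim\epsilon^{d_{\rm cpl}},\qquad \operatorname{vol}\mathcal Q(\Theta_\omega)\gtrsim\epsilon^{d_{\rm rel}},\qquad \operatorname{vol}\mathcal Q(\Theta_\circ)\gtrsim\epsilon^{d_{\rm obl}}. \tag{B.2}
$$

Choose $F_0$ with $A+BF_0$ stable. We represent the error $e=x-\hat x$, and define the input correction $v$, by

$$
e=\gamma(\epsilon e_0+e_s+\Gamma\omega),\qquad v=\gamma\big(\epsilon F_0e_0+F(e_s+\Gamma\omega)\big), \tag{B.3}
$$

where $e_0\in\mathbb R^n$, $e_s\in\mathcal V_s$ and $\omega\in\Omega$.

Suppose the next error is $e'=Ae+Bv+\xi+\chi$, where $\|\chi\|\le2\gamma\epsilon$ and $\xi=\gamma(\epsilon\theta_0+\theta_s+\Gamma\theta)\in\mathcal Q(\Theta)$. This decomposition of $\xi$ is unique and linear. Then $e'$ has the representation

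$$
\begin{aligned}
\omega'&=M\omega+\theta,\qquad e_s'=A_Fe_s+\theta_s,\\
e_0'&=(A+BF_0)e_0+\epsilon^{-1}(A_F\Gamma-\Gamma M)\omega+\theta_0+\chi/(\gamma\epsilon).
\end{aligned} \tag{B.4}
$$

The recursions for $e_s$ and $e_0$ are stable, with forcing $O(1)$ and $O(\sqrt\Lambda)$. They have invariant centered ellipsoids $\mathcal E_s\subseteq\mathcal V_s$ and $\mathcal E_0\subseteq\mathbb R^n$ with radii of those orders. Put

$$
\mathcal E=\gamma(\epsilon\mathcal E_0+\mathcal E_s+\Gamma\Omega).
$$

Since $C\mathcal V=0$, every representation in $\mathcal E_0\times\mathcal E_s\times\Omega$ satisfies

$$
\|Ce\|\le\epsilon,\qquad \|v\|\le\rho,\qquad \|e\|\le1. \tag{B.5}
$$

By Lemma B.1, $e'\in\mathcal E$ whenever $\xi\in\mathcal Q(\Theta_\omega)$.

### B.2. One Discrete Law for All Orientations

The set $\mathcal Q(\Theta_\omega)$ depends on the plant's state, whereas $\hat T$ may not. The next lemma resolves this. A *box* is a rectangular box of any orientation.

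**Lemma B.2.** *Fix $n\ge2$, $d\ge2$ and $c>0$. There is a $\mathbb Z^n$-periodic set $\mathcal P$ with $N_0\lesssim\epsilon^{-d}$ points per unit cube that has the following property. For every $\bar x\in\mathbb R^n$, there is a sub-probability measure $\pi_{\bar x}$ on $\mathcal P\cap(\bar x+\Lambda\mathbb B)$ of mass at least $1-e^{-\Lambda^2/4}$. For every centered box $\mathcal B$ whose half-sides satisfy*

$$
\epsilon\Lambda^{-c}\le h_i\le1,\qquad \prod_ih_i\ge\epsilon^d\Lambda^{-c},
$$

*there is a measure on pairs $(s,\hat x')$ with $s-\hat x'\in\mathcal B$, whose first marginal is dominated by $\mathcal N(\bar x,I)$ and whose second marginal is $\pi_{\bar x}$.*

*Proof.* **The points.** Let $N_0=\lceil\epsilon^{-d}\Lambda^{2c+6n+12}\rceil$. We use the relative Vapnik–Chervonenkis inequality [20, Theorem 5.1]. For a class of subsets of the unit cube with bounded VC dimension, it shows that, with positive probability, $N_0$ independent uniform points satisfy

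$$
\Big|\frac{\#\{\text{points in }S\}}{N_0}-\operatorname{vol}S\Big|=O\Big(\sqrt{\frac{\operatorname{vol}S\,\log N_0}{N_0}}+\frac{\log N_0}{N_0}\Big)
$$

for every $S$ in the class. Apply this to intersections of the unit cube with a box and a ball. Extend the resulting points periodically to get $\mathcal P$.

Let $\mu=\mathcal N(\bar x,I)$ have density $\varphi$, and let $\nu$ give each $z\in\mathcal P$ the weight $\varphi(z)/N_0$. Given $\mathcal B$, let $Q_0$ be the cube with center $\bar x$, half-side $\Lambda$, and axes parallel to those of $\mathcal B$.

Consider a parallel box $Q\subseteq Q_0$ with $N_0\operatorname{vol}Q\ge1$. It meets $O(\Lambda^n)$ unit cubes, and the superlevel sets of $\varphi$ are balls. Integrating the preceding estimate over levels gives

$$
|\nu(Q)-\mu(Q)|=O(\Lambda^{n+1})\max_Q\varphi\,\sqrt{\operatorname{vol}Q/N_0}.
$$

In each coordinate, $\log\varphi$ is $\Lambda$-Lipschitz on $Q$, and the sides of $Q$ are at most $2\Lambda$. Hence $\max_Q\varphi\cdot\operatorname{vol}Q=O(\Lambda^{2n})\mu(Q)$. It follows that

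$$
|\nu(Q)/\mu(Q)-1|\le\Lambda^{3n+2}(N_0\operatorname{vol}Q)^{-1/2}. \tag{B.6}
$$

**The subdivision.** Starting from $Q_0$, maintain a partition into congruent boxes with sides $l_i$, and put $q_i=l_i/h_i$. While $q_*=\max_iq_i>1/2$, bisect every box along an axis attaining this maximum. There are $O(\Lambda)$ stages, and every $q_i$ stays above $1/4$.

At each stage, the boxes satisfy

$$
\operatorname{vol}Q\ge4^{-n}\epsilon^d\Lambda^{-2c}q_*^2. \tag{B.7}
$$

To check this, let axis $i$ attain the maximum.

- If another axis $j$ has already been bisected, then $q_j\ge q_*/2$. The bound follows from $\operatorname{vol}Q=\prod_jh_jq_j$.
- Otherwise, $\operatorname{vol}Q=(2\Lambda)^{n-1}l_i\ge l_i^2\ge\epsilon^2\Lambda^{-2c}q_*^2$. The bound follows from $d\ge2$.

By (B.6) and (B.7), the ratio $\nu/\mu$ on each box and on each of its halves is $1+O(\Lambda^{-4}/q_*)$.

**The transport.** Let $\nu_j=\sum_Q\frac{\nu(Q)}{\mu(Q)}\mu|_Q$, summed over the boxes of stage $j$. On each such box, $\nu_j$ and $\nu_{j+1}$ are product measures of equal mass that differ only along the bisected axis $i$. Their densities $f_0,f_1$ along that axis satisfy $|f_1/f_0-1|\le\alpha$ with $\alpha=O(\Lambda^{-4}/q_*)$.

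Since $f_0$ is unimodal, the two distribution functions differ at $s$ by at most

$$
\alpha\min\Big\{\int_{\le s}f_0,\ \int_{\ge s}f_0\Big\}\le\alpha l_if_0(s).
$$

Along the interpolation $(1-t)f_0+tf_1\ge f_0/2$, each quantile therefore moves at speed at most $2\alpha l_i$. So monotone transport from $\nu_j$ to $\nu_{j+1}$ moves only coordinate $i$, and by $O(\Lambda^{-4})h_i$.

Over all stages, coordinate $i$ moves by at most $h_i/2$. The final boxes have sides at most $h_i/2$, and inside each we couple arbitrarily with $\nu$. This couples $\frac{\nu(Q_0)}{\mu(Q_0)}\mu|_{Q_0}$ with $\nu|_{Q_0}$, with displacement in $\mathcal B$.

Multiply this measure by $\mu(Q_0)/\nu(\mathbb R^n)$ and keep only pairs with $\|\hat x'-\bar x\|\le\Lambda$. The first marginal is dominated by $\mu$. The second is

$$
\pi_{\bar x}=\frac{\mu(Q_0)}{\nu(\mathbb R^n)}\,\nu|_{\bar x+\Lambda\mathbb B},
$$

which does not depend on $\mathcal B$, by rotation invariance of $\mu$. Its mass bound follows from Gaussian decay, since every unit cube contains exactly $N_0$ points. ∎

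### B.3. The Three Abstractions

Take finite nets $\hat U\subseteq U_\rho$ and $\hat W\subseteq W$ of mesh $\gamma\epsilon/(1+\|B\|+\|D\|)$, and let $\Pi_w$ select a nearest point. Given $\hat u$, apply $u=\hat u+v$. Given instead $u\in U_{2\rho}$, choose $\hat u$ nearest to $u-v\in U_\rho$.

Let $\bar x=A\hat x+B\hat u+D\hat w$. In both cases, $e'=Ae+Bv+\xi+\chi$ with

$$
\xi=\bar x+\varsigma-\hat x',\qquad \chi=B(u-\hat u-v)+D(w-\hat w),\qquad \|\chi\|\le\gamma\epsilon .
$$

We use $\hat x_0=x_0$ and $\hat h(\hat x)=C\hat x$. It remains to choose $\hat x'$ from a point set $\mathcal P$. By John's theorem, a symmetric convex body contains a centered box with at least a constant fraction of its volume. If the body contains $s\mathbb B$, the half-sides can be taken to be at least $s/n$.

**Oblivious relation.** Take such a box in $\mathcal Q(\Theta_\circ)$ and tile space by its translates. Let $\mathcal P$ be their centers, and let $\hat x'$ be the center of the tile containing $\bar x+\varsigma$. By Lemma B.1, (B.4) and (B.5),

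$$
\mathscr R=\{(x,\hat x):x-\hat x\in\mathcal E\}\cup(\mathbb R^n\times\{\phi\})
$$

satisfies Conds. 1 and 2 with $\delta=0$. The representation (B.3) can be selected as a Borel function of $e$, since $\mathcal E$ is a continuous image of a compact set.

**General relation.** If $J=0$, use the preceding construction. Otherwise $n\ge2$ and

$$
d_{\rm rel}\ge1+\frac{m_*}2+\frac1{2m_*}\ge2 .
$$

By (B.2), for a suitable fixed $c$, every set $\mathcal Q(\Theta_\omega)+\gamma\epsilon\mathbb B$ with $\omega\in\Omega$ contains a box satisfying the hypotheses of Lemma B.2 with $d=d_{\rm rel}$. Let $\hat T$ be $\pi_{\bar x}$, with the missing mass assigned to $\phi$.

For the lifting, apply Lemma B.2 to that box with $s=\bar x+\varsigma$, and pair the unmatched Gaussian mass with $\phi$. The John box and the explicit transport can be chosen measurably. The extra summand $\gamma\epsilon\mathbb B$ is absorbed into $\chi$. Thus the same set $\mathscr R$ is preserved with probability one.

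**Coupling.** Take a John box in $\mathcal Q(\Theta)$ with half-sides $h_i$, and let $\mathcal P$ be the parallel lattice with spacings $h_i$. Round each coordinate of $\bar x+\varsigma$ at random to an adjacent lattice value, preserving its mean. Start from the zero representation and update it by (B.4).

The rounding error $\xi$ lies in $\mathcal Q(\Theta)$ and has conditional mean zero, so $\theta$ also has conditional mean zero. By (B.1), $\Psi$ increases in expectation by at most $11n$ per step until $\omega$ leaves $\Omega$. Stopping at that time and applying Markov's inequality bounds the probability of leaving by

$$
(n+11nH)\,\epsilon^{2a+2}\le\epsilon^a/2 .
$$

After leaving, use $v=0$. Together with (B.5), this proves (3.1).

**Truncation.** In all three constructions, redirect to $\phi$ every successor with $\|\hat x'-\bar x\|>\Lambda$ or $\|\hat x'\|>r+1$. This preserves the relations, obliviousness and (3.1).

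The lattice cells have diameter $O(1)$. By (B.2) and Lemma B.2, every ball of radius $s\ge1$ therefore contains $\lesssim s^n\epsilon^{-d}$ points of $\mathcal P$. This proves (a). Properties (b) and (c) hold by construction.

The first redirection, or the missing mass of $\pi_{\bar x}$, has probability at most $e^{-\Lambda^2/4}$ per step. By (B.5), the second redirection can occur with $\|x'\|\le r$ only if $\omega$ has left $\Omega$. The probability in (d) is thus at most $He^{-\Lambda^2/4}+\epsilon^a/2\le\epsilon^a$. ∎
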